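\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumptions}{Assumptions}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vx}{\bm{x}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vg}{\bm{g}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vn}{\bm{n}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vz}{\bm{\zeta}}
\newcommand{\eps}{\epsilon}

\title{Recovering Every Layer of a Deep ReLU Network\\ above the Threshold $\sqrt{2\log k}$}
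\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goel and Panigrahy showed that high thresholds make the lowest layer of a deep network recoverable from Gaussian examples, and asked whether all layers can be learned this way. We show that they can, and we find the threshold at which this becomes possible. Consider a ReLU network with $k$ neurons, of any depth and architecture, whose normalized thresholds lie between $\sqrt{(2+\delta)\log k}$ and $O(\sqrt{\log k})$. Suppose that the gradients of the neurons at the origin have pairwise correlations below a small constant, the normalized weights are polynomially bounded, and no exact cancellation occurs. From random inputs and noiseless scalar outputs, we find in polynomial time a network that equals the target on all of $\R^d$. The exponent does not depend on the depth, and $k$ may be exponential in $d$. The constant $2$ is optimal: at threshold $\sqrt{(2-\delta)\log k}$ the problem is hard if one-way functions exist. The main step is a polynomial time algorithm for intersections of far halfspaces that needs no linear independence.
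\end{abstract}

\section{Introduction}

Several polynomial time algorithms recover the weights of a network with one hidden layer from Gaussian examples \citep{jsa15,glm18,bjw19}. With two hidden layers, even prediction is hard under cryptographic assumptions \citep{dv21,cgkm22}. \citet{gp19} identified a structure that helps at any depth. If the neurons of the lowest layer have thresholds of order $\sqrt{\log d}$, they seldom fire together, and their weights can be found in spite of the layers above. They asked whether such methods can learn all the layers. A layer-by-layer recursion meets an immediate difficulty, since the input to the second layer is no longer Gaussian.

We treat all layers at once. Write $s_+=\max(s,0)$. A \emph{ReLU network} with $k$ neurons has pre-activations $h_1,\dots,h_k$, where $h_j$ is an affine function of the input $\vx\in\R^d$ and of $(h_1)_+,\dots,(h_{j-1})_+$. Its output $f$ is an affine function of $\vx$ and of all the $(h_j)_+$. This covers layered and residual networks of every depth. Suppose that $h_j(0)\ne0$ and $\nabla h_j(0)\neq0$ for all $j$. Put $\sigma_j=-\mathrm{sign}\,h_j(0)$ and
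\[
\vw_j=\frac{\sigma_j\nabla h_j(0)}{\|\nabla h_j(0)\|},\qquad
t_j=\frac{|h_j(0)|}{\|\nabla h_j(0)\|},\qquad
z_j=\frac{(\sigma_jh_j)_+}{\|\nabla h_j(0)\|}.
\]
We call $\vw_j$ the \emph{direction} and $t_j$ the \emph{threshold} of neuron $j$. A neuron of high threshold may be either firmly off or firmly on at the origin. By the identity $s_+=s+(-s)_+$ and induction, $h_j$ is affine in $\vx,z_1,\dots,z_{j-1}$. All the $z_j$ vanish near the origin, so the network has the \emph{normal form}
\begin{equation}\label{eq:normal}
z_j=\Big(\vw_j^T\vx-t_j+\sum_{i<j}A_{ji}z_i\Big)_+,\qquad
f(\vx)=\ell(\vx)+\sum_{j=1}^kc_jz_j,
\end{equation}
with $\ell$ affine. We set $A_{ji}=0$ for $i\ge j$. Given examples $(\vx,f(\vx))$ with $\vx\sim\N(0,I_d)$, our goal is to recover every parameter in \eqref{eq:normal}.

In a layered network, if $i$ and $j$ lie in consecutive layers, then $A_{ji}$ is the weight of the edge from $i$ to $j$ times $\sigma_j\|\nabla h_i(0)\|/\|\nabla h_j(0)\|$. In a residual network whose blocks add terms $\vv_j(\vw_j^T\bm{s}-t_j)_+$ to the current state $\bm{s}$, the directions are the input weights of all the blocks, and $A_{ji}=\vw_j^T\vv_i$ when $i$ lies in an earlier block than $j$.

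\subsection{Our Contributions}

\paragraph{Learning all layers.}
Our main result recovers the whole network, in time whose exponent is independent of the depth.

\begin{theorem}[Informal version of Theorem \ref{thm:main}]
Suppose that $\sqrt{(2+\delta)\log k}\le t_j\le B\sqrt{\log k}$, that $|\vw_i^T\vw_j|\le\mu$ for $i\ne j$ and a small constant $\mu=\mu(\delta,B)$, that $|A_{ji}|\le\Lambda$, and that no exact cancellation occurs. Then the normal form can be recovered exactly in time $\poly(d,k,\Lambda)$.
\end{theorem}

The weights need not be random, sparse, positive or of full rank. At these thresholds $f$ is affine on most inputs, so prediction to constant error is trivial. As in \citet{gp19}, the task is parameter recovery. The network we find is correct on all of $\R^d$, including inputs far from the training distribution, on which it may carry out a long computation.

\paragraph{The threshold is sharp.}
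An upper bound on the thresholds is needed, since otherwise no example ever switches a neuron. The lower bound is needed too, with its constant.

\begin{theorem}[Informal version of Theorem \ref{thm:hard}]
If one-way functions exist, then networks with $t_j=\sqrt{(2-\delta)\log k}$ that satisfy all the other conditions cannot be learned in polynomial time, even when the directions are orthonormal.
\end{theorem}

\paragraph{Learning intersections of any number of far halfspaces.}
The linear region of \eqref{eq:normal} around the origin is
\[
K=\{\vx:\ \vw_j^T\vx\le t_j\text{ for all }j\}.
\]
Under our conditions every neuron of every layer contributes a facet of $K$. Once the facets are known, $A_{ji}$ can be read off from examples near the corner of facets $i$ and $j$. The price of depth is that the directions are linearly dependent: in a layered network they all lie in the span of the first layer. The halfspace theorem of \citet{gp19} is proved through a bounded condition number, so it applies to at most $d$ halfspaces. We remove this restriction.

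\begin{theorem}[Informal version of Theorem \ref{thm:half}]
An intersection of $k$ halfspaces at distances $O(\sqrt{\log k})$ from the origin can be recovered to precision $\eps$ in time $\poly(d,k,1/\eps)$ in either of two cases:
the normals have small constant correlations and the distances are at least $\sqrt{(2+\delta)\log k}$; or
the normals are any constant angle apart and the common distance is a large enough multiple of $\sqrt{\log k}$.
\end{theorem}

\paragraph{Techniques.}
We use moments of order $\Theta(\log k)$. These tensors are too large to write down, but they can be handled implicitly when they are positive combinations of few rank-one terms \citep{ll22,dk24}. Ours are not of this form. Halfspaces that are violated together contribute signed terms of relative size about $k^{-\delta/2}$, while a single halfspace may contribute $1/k$ or less. So these terms cannot be treated as a small error. We instead add products of the moment matrices with one another. The products imitate joint violations with a positive sign, and they dominate the signed terms (Lemma \ref{lem:positive}). This gives a small subspace that nearly contains every $\vw_j^{\otimes m}$. Random contractions of the subspace give rough directions, and a linear program turns each of them into a facet.

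\subsection{Related Work}

\citet{ckm21} learn deep ReLU networks without biases from Gaussian examples, in time polynomial in $d$ but exponential in the size of the network. Other guarantees for deep models assume a random sparse generative network \citep{abgm14} or labels at every level of a hierarchy \citep{d26}. \citet{rk20} and \citet{cjm20} reconstruct deep ReLU networks using chosen queries. Like them, we read deeper weights from the way the boundaries of linear regions bend, but we must locate those boundaries from random examples. Our lower bound uses the classical argument from pseudorandom functions \citep{ggm86}. Related hardness results for Gaussian inputs are due to \citet{dv21} and \citet{cgkm22}.

General intersections of $k$ halfspaces can be learned under the Gaussian distribution in quasi-polynomial time for constant error \citep{kos08}, and in time $\poly(d)(k/\eps)^{O(k)}$ for error $\eps$ \citep{v10}. See \citet{pv26} for a recent account. Neither bound is polynomial in our setting.

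Building a subspace of tensors one factor at a time is due to \citet{ll22} and was developed by \citet{dk24}. Lemma \ref{lem:subspace} follows their scheme. Positive combinations of ReLUs with one hidden layer were recently shown to be learnable in polynomial time \citep{ddwz26,z26}. Isolating a component with random Gaussian vectors goes back at least to \citet{bks15} and is also used by \citet{z26}. Lemma \ref{lem:contract} is a variant of that idea.

\subsection{Notation}

Logarithms are natural and $L=\log k$. Vectors in $\R^d$ are in bold, and $\phi$ is the standard normal density. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. $\Sym_a$ is the space of symmetric tensors in $(\R^d)^{\otimes a}$, and $\Pi$ is the orthogonal projection onto it. The Hermite tensor is $\He_a(\vx)=\E_{\vg\sim\N(0,I)}(\vx+\mathrm{i}\vg)^{\otimes a}$. Constants, including those in $O(\cdot)$ and $\poly(\cdot)$, depend only on the constants in the assumptions, and $k$ is sufficiently large in terms of them. Labels are noiseless. Our algorithms use exact real arithmetic, with linear programming and eigendecomposition counted as polynomial time primitives. We do not track bit precision. Standard facts and the longer proofs are in the Appendix.

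\section{Recovery of the Central Region}\label{sec:region}

In this section $\vw_1,\dots,\vw_k$ are unit vectors and we observe only $\vx$ and $y=\mathbf{1}[\vx\notin K]$. Let $X_i=\mathbf{1}[\vw_i^T\vx>t_i]$ and $X_S=\prod_{i\in S}X_i$, and put $p_i=\E X_i$ and $p_S=\E X_S$. We first work under an abstract condition, which we verify in Section \ref{sec:half}. Part (b) is a form of the independence property that \citet{gp19} isolate in their Lemma 1.

\begin{assumptions}[Rare and nearly independent halfspaces]\label{ass:poly}
There are constants $\eta\in(0,1)$, $B\ge1$, a constant integer $R\ge1$, and a number $\kappa\ge1$ such that the following hold, with $q_i=\kappa p_i$ and $\lambda=\sum_iq_i$.
\begin{enumerate}
\item[(a)] $\sqrt L\le t_i\le B\sqrt L$, and $t_j-t_i\vw_i^T\vw_j\ge\sqrt{(2+\eta)L}$ for $i\ne j$.
\item[(b)] $\kappa p_S\le\prod_{i\in S}q_i$ for $1\le|S|\le R+1$, and any $R$ of the $\vw_i$ have Gram matrix $\succeq I/2$.
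\item[(c)] $\lambda^{R+1}\le k^{-\eta}\min_iq_i$.
\end{enumerate}
\end{assumptions}

Part (c) forces $\lambda\le1$. With Fact \ref{fact:tail}, this gives $k^{-B^2}\le p_i\le q_i\le1$ and $\kappa\le k^{B^2}$.

\begin{theorem}\label{thm:region}
Under Assumptions \ref{ass:poly}, there is an algorithm that is given $k,\eta,B,R,\kappa,\eps$, runs in time $\poly(d,k,1/\eps)$, and with probability at least $0.98$ outputs $k$ pairs $(\hat\vw_i,\hat t_i)$ that satisfy $\|\hat\vw_i-\vw_i\|+|\hat t_i-t_i|\le\eps$ after relabeling.
\end{theorem}

\subsection{Step 1: Approximate Recovery using Implicit Moments}

Let $\eps_0=\eta/(60B)$ and $m=\lfloor\alpha L\rfloor$, where the constant $\alpha\le1/32$ is fixed below. Until then $C$ denotes constants that depend only on $B$ and $R$, and in particular not on $\alpha$.

A \emph{family} is a sequence $F=(F_0,\dots,F_m)$, where $F_a$ is a symmetric operator on $\Sym_a$. Inequalities between families hold for each $a$, and $\|F\|=\max_a\|F_a\|$. Since $\Sym_a\subseteq\Sym_b\otimes\Sym_{a-b}$, we can define a product by restricting quadratic forms:
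\[
(F*G)_a=\sum_{b=0}^a(F_b\otimes G_{a-b})\big|_{\Sym_a}.
\]
It is bilinear and associative, and $\|F*G\|\le(m+1)\|F\|\|G\|$. Moreover,
\begin{equation}\label{eq:monotone}
\pm F\preceq F'\ \text{ and }\ \pm G\preceq G'\quad\Longrightarrow\quad\pm F*G\preceq F'*G',
\end{equation}
because $2(F'\otimes G'\pm F\otimes G)=(F'+F)\otimes(G'\pm G)+(F'-F)\otimes(G'\mp G)$.

We compare the family $M$, which can be estimated from data, with an ideal family $\rho$:
\[
M_a=\kappa\,(4/L)^a\,\E[y\,\He_{2a}(\vx)],\qquad
\rho_a=\sum_iq_i\,\vw_i^{\otimes a}(\vw_i^{\otimes a})^T.
\]
Here a tensor of order $2a$ is viewed as a square matrix. The first lemma splits $M$ into single halfspaces, small sets of halfspaces, and a remainder.

\begin{lemma}\label{lem:split}
$M=M^{(1)}+M^{(2)}+M^{(3)}$, where $\|M^{(1)}\|,\|M^{(2)}\|\le C^m$ and
\[
\rho\preceq M^{(1)}\preceq C^m\rho,\qquad
\pm M^{(2)}\preceq C^m\sum_{s=2}^R\rho^{*s},\qquad
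\|M^{(3)}\|\le C^m\lambda^{R+1}.
\]
\end{lemma}

The term $M^{(2)}$ can be much larger than the contribution of one halfspace. The second lemma shows that adding powers of $M$ removes its effect.

\begin{lemma}\label{lem:positive}
For a suitable $\Gamma=C^m$, the family $\widetilde M=\sum_{r=1}^R(1+\Gamma)^{r-1}M^{*r}$ satisfies
\[
\widetilde M\succeq\rho-(1+\Gamma)^R\lambda^{R+1}I.
\]
\end{lemma}

\begin{proof}
Expand $M^{*r}$ into $3^r$ products using Lemma \ref{lem:split}. The product of $r$ copies of $M^{(1)}$ is at least $\rho^{*r}$. A product that contains $M^{(3)}$ has norm at most $C^m\lambda^{R+1}$. Every other product contains $M^{(2)}$, so by \eqref{eq:monotone} it is at least $-C^m\sum_{s=r+1}^{R^2}\rho^{*s}$. For $s>R$ we have $\|\rho^{*s}\|\le(m+1)^s\lambda^s\le C^m\lambda^{R+1}$. Hence, for some $\Gamma=C^m$ and all $r\le R$,
\[
M^{*r}\succeq\rho^{*r}-\Gamma\sum_{s=r+1}^R\rho^{*s}-\Gamma\lambda^{R+1}I.
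\]
Multiply by $(1+\Gamma)^{r-1}$ and sum. The coefficient of each $\rho^{*s}$ is
$(1+\Gamma)^{s-1}-\Gamma\sum_{r<s}(1+\Gamma)^{r-1}=1$, and each $\rho^{*s}$ is positive semidefinite. The coefficient of $-\lambda^{R+1}I$ is $(1+\Gamma)^R-1$.
\end{proof}

Lemma \ref{lem:split} also gives $\|\widetilde M\|\le C^m$. Now fix $\alpha$ so small that $(1+\Gamma)^R\le k^{\eta/2}$, $\|\widetilde M\|\le k/2$ and $\eps_0^m\ge2k^{-\eta/5}$. Extend $\widetilde M_a$ by zero on the orthogonal complement of $\Sym_a$. By Assumptions \ref{ass:poly}(c), for every $i$ and every $a\le m$,
\begin{equation}\label{eq:dominate}
\widetilde M_a\succeq q_i\Big(\vw_i^{\otimes a}(\vw_i^{\otimes a})^T-k^{-\eta/2}I\Big).
\end{equation}

Let $U\subseteq(\R^d)^{\otimes m}$ be a subspace with a given orthonormal basis. A \emph{random contraction} of $U$ is the vector in $\R^d$ obtained as follows. Choose a basis tensor and one of its $m$ slots uniformly at random, and contract the other slots with independent $\N(0,I_d)$ vectors.

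\begin{algorithm}[h]
\caption{FindDirections}\label{alg:find}
\begin{algorithmic}[1]
\STATE Set $U_0=\R$ and $\theta=k^{-B^2-1}$.
\FOR{$a=1,\dots,m$}
\STATE Estimate the restriction of $\widetilde M_a$ to $U_{a-1}\otimes\R^d$ by a symmetric matrix, with error at most $\theta$.
\STATE Let $U_a$ be spanned by the eigenvectors of the estimate with eigenvalue above $\theta$.
\ENDFOR
\STATE Repeat $k^{O(1)}$ times: draw a constant number $n$ of random contractions of $U_m$, and output a uniformly random unit vector in their span.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:subspace}
Algorithm \ref{alg:find} can be implemented in time $\poly(d,k)$. With probability $0.999$, we have $\dim U_m\le D:=k^{2B^2+4}$, and every $\vw_i^{\otimes m}$ is within distance $k^{-\eta/5}$ of $U_m$.
\end{lemma}

\begin{lemma}\label{lem:contract}
Fix $\gamma\in(0,1/4)$. If $\dim U\le D$ and a unit vector $\ve$ satisfies $\|P_U\ve^{\otimes m}\|^2\ge D(4\gamma)^m$, then a random contraction $\vv$ of $U$ satisfies $(\vv^T\ve)^2>\gamma\|\vv\|^2$ with probability at least $D^{-1}e^{-O_\gamma(m)}$.
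\end{lemma}

One contraction gives only a weak correlation. Applying the lemma repeatedly to the unexplained part of $\vw_i$ gives a strong one.

\begin{lemma}\label{lem:list}
With probability $0.99$, every $\vw_i$ is within $3\eps_0$ of some output of Algorithm \ref{alg:find}.
\end{lemma}

\begin{proof}
Assume the conclusion of Lemma \ref{lem:subspace}, and write $U=U_m$ and $\vw=\vw_i$. Every unit vector $\ve$ with $\ve^T\vw\ge\eps_0$ satisfies
\[
\|P_U\ve^{\otimes m}\|\ge\ip{\ve^{\otimes m}}{P_U\vw^{\otimes m}}\ge\eps_0^m-k^{-\eta/5}\ge\eps_0^m/2.
\]
Since $D=k^{O(1)}$ and $m=\Omega(L)$, Lemma \ref{lem:contract} applies to all such $\ve$ with one constant $\gamma$.

Let $\vr_s$ be the component of $\vw$ orthogonal to the first $s$ contractions. If $\|\vr_s\|\ge\eps_0$, then $\ve=\vr_s/\|\vr_s\|$ has $\ve^T\vw=\|\vr_s\|\ge\eps_0$. So, conditionally on the past, $\|\vr_{s+1}\|^2\le(1-\gamma)\|\vr_s\|^2$ with probability $k^{-O(1)}$. For $n=\lceil2\gamma^{-1}\log(1/\eps_0)\rceil$ we get $\|\vr_n\|\le\eps_0$ with probability $k^{-O(1)}$. The span then contains a unit vector within $2\eps_0$ of $\vw$. A random unit vector of the span is within $\eps_0$ of that vector with probability at least $(\eps_0/3)^n$. Thus each repetition succeeds for $\vw_i$ with probability $k^{-O(1)}$, and polynomially many repetitions succeed for all $i$.
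\end{proof}

\subsection{Step 2: Refinement by Linear Programming}

Given a rough direction $\vv$, we follow the ray along $\vv$ until it leaves the convex hull of the examples in $K$, and take a supporting hyperplane there. We then test whether $K$ has a flat face on that hyperplane. Put $\phi_0=\phi(B\sqrt L+2)=k^{-O(1)}$.

\begin{algorithm}[h]
\caption{RefineDirections$(\tau,\xi)$}\label{alg:refine}
\begin{algorithmic}[1]
\STATE Draw $\poly(d/\tau)$ examples. Call $\vn$ feasible if $\vn^T\vx\le1$ for all of them with $y=0$.
\FOR{each output $\vv$ of Algorithm \ref{alg:find}}
\STATE Maximize $\vn^T\vv$ over feasible $\vn$. Skip $\vv$ if the program is unbounded.
\STATE Put $\vw=\vn/\|\vn\|$ and $t=1/\|\vn\|$. Skip $\vv$ if $t>B\sqrt L+1$.
\STATE Estimate $\Pr[\vx\in K,\ t-\xi<\vw^T\vx\le t]$ within $\xi\phi_0/8$, using fresh examples.
\STATE Accept $(\vw,t)$ if the estimate is at least $\xi\phi_0/4$.
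\ENDFOR
\end{algorithmic}
\end{algorithm}

By Fact \ref{fact:vc}, with probability $0.99$ all the estimates are accurate and
\begin{equation}\label{eq:valid}
\Pr[\vx\in K,\ \vn^T\vx>1]\le\tau\qquad\text{for every feasible }\vn.
\end{equation}
The next two lemmas assume this event, together with $\xi\le1/k$ and $\tau\le\xi k^{-C'}$ for a large constant $C'$.

\begin{lemma}\label{lem:complete}
If $\|\vv-\vw_i\|\le3\eps_0$, then $\vv$ yields an accepted pair with $\|\vw-\vw_i\|+|t-t_i|\le k^{O(1)}\tau$.
\end{lemma}

\begin{lemma}\label{lem:sound}
Every accepted pair satisfies $\|\vw-\vw_j\|+|t-t_j|\le k^{O(1)}\sqrt\xi$ for some $j$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:region}]
We may assume $\eps\le1/k$. Run the two algorithms with $\xi=\eps^2k^{-C'}$ and $\tau=\xi k^{-C'}$. By Lemmas \ref{lem:list}--\ref{lem:sound}, every true pair is within $\eps$ of an accepted pair, and every accepted pair is within $\eps$ of a true pair. Assumptions \ref{ass:poly}(a) give $\|t_j\vw_j-t_i\vw_i\|\ge t_j-t_i\vw_i^T\vw_j\ge1$. So a maximal set of accepted pairs whose points $t\vw$ are at least $1/2$ apart contains exactly one pair for each halfspace.
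\end{proof}

\subsection{Learning Intersections of Many Far Halfspaces}\label{sec:half}

For $\delta\in(0,1)$ and $B\ge2$, put $\mu(\delta,B)=\delta/\big(100B^2\lceil4B^2/\delta\rceil\big)$.

\begin{theorem}\label{thm:half}
Fix $\delta,\beta\in(0,1)$ and $B\ge2$. The conclusion of Theorem \ref{thm:region} holds in each of the following cases.
\begin{enumerate}
\item[(i)] $\sqrt{(2+\delta)L}\le t_i\le B\sqrt L$, and $|\vw_i^T\vw_j|\le\mu(\delta,B)$ for $i\ne j$.
\item[(ii)] All $t_i$ equal a known $t\in[3\sqrt L/\beta,\,B\sqrt L]$, and $\vw_i^T\vw_j\le1-\beta$ for $i\ne j$.
\end{enumerate}
\end{theorem}

\begin{proof}
We verify Assumptions \ref{ass:poly}.

(i) Take $\eta=\delta/4$, $R=\lceil B^2/\eta\rceil$ and $\kappa=k^\eta$, so that $\mu=\delta/(100RB^2)$. Part (a) holds because $\sqrt{2+\delta}-\sqrt{2+\eta}\ge\delta/5\ge\mu B$. The Gram matrix of at most $R+1$ directions has eigenvalues in $1\pm R\mu$. Let $2\le|S|\le R+1$. Fact \ref{fact:tail}, applied to $\sum_{i\in S}t_i\vw_i^T\vx$, gives
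\[
p_S\le\exp\Big(-\frac{\sum_{i\in S}t_i^2}{2(1+R\mu)}\Big)
\le\prod_{i\in S}\big(3B\sqrt L\,k^{\delta/200}p_i\big)
\le\kappa^{|S|-1}\prod_{i\in S}p_i.
\]
This is (b). Finally $p_i\le k^{-1-\delta/2}$, so $\lambda\le k^{-\eta}$ and $\lambda^{R+1}\le k^{-\eta-B^2}$. This is (c).

(ii) Take $R=1$ and $\eta=1/5$. Part (a) holds because $\beta t\ge3\sqrt L$. Let $p\le k^{-9/2}$ be the common value of the $p_i$. Fact \ref{fact:tail}, applied to $(\vw_i+\vw_j)^T\vx$, gives
\[
p_{\{i,j\}}\le e^{-t^2/(2-\beta)}\le e^{-t^2/2-\beta t^2/4}\le3tp\,k^{-9/4}\le p\,k^{-11/5}.
\]
Take $\kappa=k^{-11/5}/p$. Then $q_i=k^{-11/5}$ and $\lambda=k^{-6/5}$, which gives (b) and (c).
\end{proof}

This recovers an arbitrarily wide lowest layer under an upper network that need not be a polynomial.

\begin{corollary}
Let $f(\vx)=P\big(u(\vw_1^T\vx-t_1),\dots,u(\vw_k^T\vx-t_k)\big)$, where $u$ is zero on $(-\infty,0]$ and positive on $(0,\infty)$, and $P(X)\ne P(0)$ for all nonnegative $X\ne0$. In both cases of Theorem \ref{thm:half}, all $(\vw_i,t_i)$ can be recovered to precision $\eps$ in time $\poly(d,k,1/\eps)$, without knowledge of $u$ or $P$.
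\end{corollary}

\begin{proof}
The label equals $P(0)$ with probability $1-o(1)$, which identifies $P(0)$. Then $y=\mathbf{1}[f(\vx)\ne P(0)]$.
\end{proof}

\section{Recovery of All Layers}

We return to the normal form \eqref{eq:normal} and write $u_j=\vw_j^T\vx-t_j$. If $S=\{j:z_j>0\}$, then $z_S=u_S+A_{SS}z_S$, and hence
\begin{equation}\label{eq:piece}
f(\vx)-\ell(\vx)=c_S^T(I-A_{SS})^{-1}u_S.
\end{equation}

\begin{assumptions}[Thresholds]\label{ass:t}
$\sqrt{(2+\delta)L}\le t_j\le B\sqrt L$ for all $j$, where $\delta\in(0,1)$ and $B\ge2$ are constants.
\end{assumptions}

\begin{assumptions}[Weights]\label{ass:w}
$|\vw_i^T\vw_j|\le\mu(\delta,B)$ and $|A_{ji}|\le\Lambda$ for all $i\ne j$, where $\Lambda\ge1$.
\end{assumptions}

\begin{assumptions}[No exact cancellation]\label{ass:generic}
(a) $c_i\ne0$ and $c_i+c_jA_{ji}\ne0$ for all $i\ne j$. (b) For every nonempty $S$, the right side of \eqref{eq:piece} is not identically zero as an affine function of $\vx$.
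\end{assumptions}

Part (a) says that each neuron affects the output in the central region, and still does after any one other neuron switches. Given (a), the vector $c_S^T(I-A_{SS})^{-1}$ is nonzero. So (b) holds whenever the directions are linearly independent. For arbitrary directions, it holds for all $(t_1,\dots,t_k)$ outside finitely many hyperplanes.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:t}, \ref{ass:w} and \ref{ass:generic}, there is an algorithm that is given $k,\delta,B,\Lambda$ and random examples $(\vx,f(\vx))$, runs in time $\poly(d,k,\Lambda)$, and with probability at least $0.9$ outputs $\ell$ and all $\vw_j,t_j,c_j,A_{ji}$ exactly, up to relabeling the neurons.
\end{theorem}

A neuron that switches may set off a cascade through the later layers. The next lemma finds enough examples on which this does not happen. Let $\omega=1/(4\Lambda^2)$.

\begin{lemma}\label{lem:corner}
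Let $i\ne j$.
\begin{enumerate}
\item[(a)] If $u_i,u_j\le\omega$ and $u_l\le-1$ for all other $l$, then all other $z_l$ vanish, and
\[
z_i=(u_i+A_{ij}(u_j)_+)_+,\qquad z_j=(u_j+A_{ji}(u_i)_+)_+.
\]
\item[(b)] Let $S=\{i\}$ or $S=\{i,j\}$. The density of $u_S$ is at least $k^{-O(1)}$ on $[0,1]^S$. Given any value of $u_S$ there, with probability $1-o(1)$ we have $u_l\le-2$ for all $l\notin S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use induction along the order of the neurons. At most one of $A_{ij},A_{ji}$ is nonzero, which gives the two formulas as long as the other neurons vanish. The two values sum to at most $3\Lambda\omega$. So every other neuron receives at most $-1+3\Lambda^2\omega<0$.

(b) The density bound follows from $t_i,t_j\le B\sqrt L$ and $|\vw_i^T\vw_j|\le1/2$. Given $u_S$, the mean of $\vx$ is a combination of $\vw_i,\vw_j$ with coefficients at most $4B\sqrt L$ in absolute value. So $\vw_l^T\vx$ has mean at most $8\mu B\sqrt L$ and variance at most $1$. Since $t_l-8\mu B\sqrt L\ge\sqrt{(2+\delta/4)L}$, a union bound finishes the proof.
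\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The affine part.} We use $\ell_1$ regression, as in \citet{ct05}. Draw $\poly(d,k)$ examples. With probability $0.99$ three things hold. At most a $2\cdot10^{-4}$ fraction of the examples lies outside $K$, since $\Pr[\vx\notin K]\le k^{-\delta/2}$. Every affine $\psi$ with unit coefficient vector has empirical second moment at most $2$. Every such $\psi$ has $|\psi|\ge1/10$ on at least half of the examples, by Fact \ref{fact:vc} and $\Pr[|\psi|<1/10]\le1/5$.

The examples outside $K$ then contribute at most $0.02$ to the empirical mean of $|\psi|$, by Cauchy--Schwarz. Those in $K$ contribute more than $0.04$. Since $f=\ell$ on $K$, the triangle inequality shows that $\ell$ is the unique affine function of least empirical absolute error. A linear program finds it.

\emph{The facets.} If $\vx\notin K$, the first $j$ with $u_j>0$ has $z_j>0$. By \eqref{eq:piece} and Assumptions \ref{ass:generic}(b), we get $\mathbf{1}[f(\vx)\ne\ell(\vx)]=\mathbf{1}[\vx\notin K]$ almost surely. Theorem \ref{thm:half}(i) therefore gives affine functions $\hat u_j$ with $|\hat u_j-u_j|\le\omega/8$ on the ball of radius $10(\sqrt d+B\sqrt L)$.

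\emph{Exact directions, thresholds and output weights.} For each $i$, collect $d+1$ examples in this ball with $\hat u_i\in[\omega/4,3\omega/4]$ and $\hat u_l\le-3/2$ for all $l\ne i$. By Lemma \ref{lem:corner}(b) and Markov's inequality for $\|\vx\|^2$ given $u_i$, an example qualifies with probability at least $\omega k^{-O(1)}$. On these examples $f-\ell=c_iu_i$, by Lemma \ref{lem:corner}(a). They are affinely independent almost surely, so they determine the affine function $c_iu_i$. Since $c_i\neq0$, $\|\vw_i\|=1$ and $t_i>0$, this determines $c_i$, $\vw_i$ and $t_i$.

\emph{Weights between neurons.} For each ordered pair $(i,j)$, collect two examples with
\[
0<u_i\le\frac{\omega}{2\Lambda},\qquad\frac\omega2\le u_j\le\omega,\qquad u_l\le-1\quad(l\ne i,j).
\]
By Lemma \ref{lem:corner}(b) this takes $\poly(k,\Lambda)$ draws. For each of the two, compute
\[
\Delta=\frac{f-\ell-c_iu_i-c_ju_j}{u_i}.
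\]
If the two values agree and differ from $-c_i$, output $A_{ji}=\Delta/c_j$. Otherwise output $A_{ji}=0$.

To check this rule, use Lemma \ref{lem:corner}(a). Suppose first that $A_{ij}=0$. Then $z_i=u_i$ and $z_j=u_j+A_{ji}u_i$. Both values equal $c_jA_{ji}$, which differs from $-c_i$ by Assumptions \ref{ass:generic}(a), so the output is correct. Suppose next that $A_{ij}\ne0$. Then $A_{ji}=0$ and $\Delta=c_i\max(A_{ij}u_j/u_i,-1)$. Almost surely the two examples have different ratios $u_j/u_i$, so the values agree only if both equal $-c_i$. The output is again correct.

With polynomially many examples, all the collections succeed with probability $0.99$. The total failure probability is below $0.1$.
\end{proof}

\section{Hardness below the Threshold}

Below $\sqrt{2L}$, many neurons fire on almost every input. Their sum can override the thresholds of all later neurons, which are then free to simulate any circuit. In this section an algorithm is an ordinary randomized one, which reads polynomially many bits of each number.

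\begin{theorem}\label{thm:hard}
Assume that one-way functions exist, and fix $\delta\in(0,1)$. Consider the networks \eqref{eq:normal} with $d=k$, $\vw_j=\ve_j$, $t_j=t=\sqrt{(2-\delta)L}$ and $|A_{ji}|\le4$ that satisfy Assumptions \ref{ass:generic}. No polynomial time algorithm, given random examples from any such network, outputs with probability $0.9$ an efficiently computable $\hat f$ with $\Pr[|\hat f(\vx)-f(\vx)|\le1]\ge2/3$.
\end{theorem}

\begin{proof}
One-way functions give keyed functions $F:\{0,1\}^n\to\{0,1\}$, with circuits of polynomial size, that no polynomial time oracle algorithm can distinguish from a random function \citep{ggm86,hill99}. Take $n$ to be a small enough power of $k$. In the construction below, every neuron uses its own coordinate of $\vx$.

\emph{Sources.} Take $\lceil k/2\rceil$ neurons $(x_j-t)_+$ and let $Z$ be their sum. The number of them that exceed $1$ is binomial with mean $k^{\delta/2-o(1)}$. So, except with probability $\exp(-k^{\Omega(1)})$, we have $k^{\delta/3}\le Z\le k^2$ and $|x_j-t|\le Z/100$ for all $j\le k$. Assume this event.

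\emph{Input bits.} For each of the $n$ bits, take new coordinates $x^*,x^0,\dots,x^n$ and neurons
\[
z^*=(x^*-t+Z)_+,\qquad z^0=(x^0-t+Z)_+,\qquad z^s=(x^s-t+Z+2z^{s-1}-2z^*)_+\quad(1\le s\le n).
\]
Let $Y=\sum_{s=0}^n2^{-s}(x^s-x^*)$ and define the bit as $\mathbf{1}[Y>0]$. The resulting string $b(\vx)$ is uniform. Assume also that all $n$ sums have $|Y|\ge2^{-n/2}$, which fails with negligible probability.

Until the chain reaches zero, the argument of $z^s$ differs from $z^*+2^sY$ by at most $Z/50$. So if $Y>0$, the chain stays positive and $z^n\ge Z/2$. If $Y<0$, the chain reaches zero by step $n$, since $2^{n/2}\gg k^2$. It then stays there, because $x^s-t+Z-2z^*<0$. Thus a bit $0$ is represented by the value $0$, and a bit $1$ by a value at least $Z/2$.

\emph{Gates.} The neuron $\big(x_j-t+Z-4\sum_{i\in J}z_i\big)_+$ computes the NOR of the set $J$ in this representation. Use such neurons to compute $F$, and pad with unused gates. The output gate $z_o$ feeds no other gate, and $z_o=(x_o-t+Z)F(b(\vx))$.

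\emph{Output.} Let $T$ be the sum of the $k-2$ neurons so far. Put $z_j=(x_j-t+T)_+$ for $j=k-1,k$, and $f=z_{k-1}+z_k-2T+3z_o$. On the events above,
\begin{equation}\label{eq:simulate}
f(\vx)=x_{k-1}+x_k-2t+3(x_o-t+Z)F(b(\vx)).
\end{equation}
The coefficient $c_j$ is $1$ for $j\in\{o,k-1,k\}$ and $-2$ otherwise. Weights into these three neurons lie in $\{0,1,-4\}$, weights among them lie in $\{0,1\}$, and they feed no other neuron. No weight equals $-1$. This gives Assumptions \ref{ass:generic}(a), and (b) follows because the directions are independent.

Given an oracle in place of $F$, run the learner on examples labeled by \eqref{eq:simulate}. Accept if $\hat f$ is within $1$ of the label on one fresh example. For a pseudorandom oracle we accept with probability at least $0.6-o(1)$. For a random oracle, the fresh string $b(\vx)$ is new and the two possible labels differ by more than $2$, except with negligible probability. So we accept with probability at most $1/2+o(1)$. This contradicts pseudorandomness.
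\end{proof}

\section{Conclusion}

High thresholds make every layer of a deep ReLU network recoverable in polynomial time. For nearly orthogonal directions, the transition between tractability and cryptographic hardness occurs at $\sqrt{2\log k}$. Our exponent is a large constant, which grows as $\delta\to0$, and we have not tried to optimize it. We use noiseless labels to detect the central region, and a version that tolerates noise would be valuable. We also need high thresholds at every neuron. The other question of \citet{gp19}, in which only a higher layer has high thresholds, is not settled here.

\appendix

\section{Prerequisites}

\begin{fact}\label{fact:tail}
For $g\sim\N(0,1)$, we have $\Pr[g>s]\le e^{-s^2/2}$ for $s\ge0$, and $\Pr[g>s]\ge e^{-s^2/2}/(3s)$ for $s\ge3$.
\end{fact}

\begin{fact}\label{fact:hermite}
Let $\vz=\vx+\mathrm{i}\vg$, with $\vx,\vg$ independent standard Gaussians. Then $\E\vz^{\otimes a}=0$ for $a\ge1$. For $H\in\Sym_a$,
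\[
\E|\ip{H}{\vz^{\otimes a}}|^2=2^aa!\,\|H\|^2,\qquad\E\ip{H}{\He_a(\vx)}^2=a!\,\|H\|^2.
\]
In one dimension, $\He_a$ is monic and all its roots lie in $[-2\sqrt a,2\sqrt a]$.
\end{fact}

\begin{fact}[Hypercontractivity; see \citealp{od14}]\label{fact:hyper}
A real polynomial $P$ of degree $a$ in Gaussian variables satisfies $(\E|P|^r)^{1/r}\le(r-1)^{a/2}(\E P^2)^{1/2}$ for $r\ge2$.
\end{fact}

\begin{fact}[\citealp{vc71}]\label{fact:vc}
For a class of sets of VC dimension $O(d)$, a sample of size $\poly(d/\tau)$ estimates all their probabilities within $\tau$, with probability $0.999$. This applies to halfspaces, to slabs, and to their intersections with a fixed set $K$.
\end{fact}

\section{Omitted Proofs for Approximate Recovery}

\begin{proof}[Proof of Lemma \ref{lem:split}]
For a function $\chi$, write $M_a[\chi]=\kappa(4/L)^a\E[\chi\,\He_{2a}(\vx)]$, and put $q_S=\prod_{i\in S}q_i$. We first show that
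\begin{equation}\label{eq:level}
\|M_a[\chi]\|\le C^aq_S\qquad\text{whenever }|\chi|\le X_S\text{ and }1\le|S|\le R+1.
\end{equation}
Let $\pi=q_S/\kappa$. Then $p_S\le\pi$ by Assumptions \ref{ass:poly}(b), and $\pi\ge\prod_{i\in S}p_i\ge k^{-B^2(R+1)}$. The case $a=0$ is immediate. For $a\ge1$, take a unit $H\in\Sym_{2a}$ and $r=L/a\ge2$. H\"older's inequality and Facts \ref{fact:hermite} and \ref{fact:hyper} give
\[
|\E[\chi\ip{H}{\He_{2a}(\vx)}]|\le\pi^{1-1/r}r^a\sqrt{(2a)!}\le\pi\,e^{B^2(R+1)a}(2L)^a.
\]
This proves \eqref{eq:level}.

By the Bonferroni inequalities,
\[
y=\sum_iX_i+\sum_{2\le|S|\le R}(-1)^{|S|-1}X_S+\chi,\qquad|\chi|\le\sum_{|S|=R+1}X_S.
\]
Let $M^{(1)},M^{(2)},M^{(3)}$ come from these three terms. Dividing $\chi(\vx)$ equally among the sets of size $R+1$ with $X_S(\vx)=1$ writes $\chi=\sum_S\chi_S$ with $|\chi_S|\le X_S$. Since $\sum_{|S|=s}q_S\le\lambda^s$, all three norm bounds follow from \eqref{eq:level}.

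Let $V_S$ be the span of $\{\vw_i:i\in S\}$, with orthogonal projection $P_S$. We have $\E[X_S\He_{2a}(\vx)]=\E[X_S\vz^{\otimes2a}]$. The part of $\vz$ orthogonal to $V_S$ is independent of $X_S$ and $P_S\vz$, and its positive tensor powers have mean zero. So this tensor lies in $V_S^{\otimes2a}$.

For $S=\{i\}$ it equals $\E[X_i\He_{2a}(\vw_i^T\vx)]\,\vw_i^{\otimes2a}$. Since $a\le L/32$, the roots of $\He_{2a}$ are at most $\sqrt L/2$. Hence $\He_{2a}(s)\ge(L/4)^a$ for $s\ge t_i\ge\sqrt L$. This gives $M^{(1)}\succeq\rho$, and \eqref{eq:level} gives $M^{(1)}\preceq C^m\rho$.

Now let $S=\{i_1,\dots,i_s\}$ with $2\le s\le R$. The bound on the Gram matrix gives $P_S\preceq2\sum_{i\in S}\vw_i\vw_i^T$. Take the $a$-th tensor power of this inequality and group equal terms. For $H\in\Sym_a$ we obtain
\[
|\ip{H}{M_a[X_S]H}|\le C^aq_S\|P_S^{\otimes a}H\|^2
\le(2RC)^aq_S\sum_{a_1+\dots+a_s=a}\ip{H}{\vw_{i_1}^{\otimes a_1}\otimes\dots\otimes\vw_{i_s}^{\otimes a_s}}^2.
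\]
By definition, $\ip{H}{(\rho^{*s})_aH}$ is obtained by multiplying the last sum by $q_{i_1}\cdots q_{i_s}$ and summing over all tuples $(i_1,\dots,i_s)$. Summing over $S$ therefore gives the bound on $M^{(2)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:subspace}]
\emph{Dimension.} An accurate estimate has norm at most $k$, so it has at most $k^2/\theta^2=D$ eigenvalues above $\theta$. The algorithm aborts if it ever finds more.

\emph{Representation.} Store an orthonormal basis of $U_a$ by its coordinates in the product basis of $U_{a-1}\otimes\R^d$. The inner products of the basis tensors with any real or complex product tensor $\vv_1\otimes\dots\otimes\vv_a$ can then be computed one factor at a time, in time $\poly(d,D,m)$. In particular, random contractions can be computed.

\emph{Estimation.} Let $H,H'$ be basis tensors of $U_{a-1}\otimes\R^d$. Take independent examples $(\vx_b,y_b)$ and independent standard Gaussians $\vg_b$, for $b\le r$. Put $\vz_b=\vx_b+\mathrm{i}\vg_b$. With the pairing extended bilinearly,
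\[
\ip{\Pi H}{(M^{*r})_a\Pi H'}=\kappa^r(4/L)^a\sum_{a_1+\dots+a_r=a}\E\big[y_1\cdots y_r\ip{H}{\Pi Z}\ip{H'}{\Pi Z}\big],
\qquad Z=\bigotimes_{b=1}^r\vz_b^{\otimes a_b}.
\]
The tensor $\Pi Z$ is an average of at most $R^m=k^{O(1)}$ product tensors, so the quantity in brackets can be computed. By Fact \ref{fact:hermite}, $\E|\ip{H}{\Pi Z}|^2\le2^a\prod_ba_b!\le(2L)^a$. By Fact \ref{fact:hyper}, its fourth moment is at most $C^aL^{2a}$. Each term, with its prefactor, therefore has second moment at most $\kappa^{2R}C^m=k^{O(1)}$. There are polynomially many terms and entries, and the coefficients $(1+\Gamma)^{r-1}$ are at most $k$. By Chebyshev's inequality, $\poly(d,k)$ fresh examples at each level make all the estimates accurate with probability $0.999$.

\emph{Accuracy.} Fix $i$. Let $E_a$ be the projection of $\vw_i^{\otimes a}$ onto the orthogonal complement of $U_a$ inside $U_{a-1}\otimes\R^d$. Then $\ip{E_a}{\vw_i^{\otimes a}}=\|E_a\|^2$. By \eqref{eq:dominate} and the choice of $U_a$,
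\[
q_i\big(\|E_a\|^4-k^{-\eta/2}\|E_a\|^2\big)\le\ip{E_a}{\widetilde M_aE_a}\le2\theta\|E_a\|^2.
\]
Since $\theta\le q_i/k$, we get $\|E_a\|^2\le3k^{-\eta/2}$. Also
$\|P_{U_a}\vw_i^{\otimes a}\|^2=\|P_{U_{a-1}}\vw_i^{\otimes(a-1)}\|^2-\|E_a\|^2$.
So the squared distance from $\vw_i^{\otimes m}$ to $U_m$ is at most $3mk^{-\eta/2}\le k^{-2\eta/5}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:contract}]
Some basis tensor $H$ has $\ip{H}{\ve^{\otimes m}}^2\ge(4\gamma)^m$. Put
\[
\Sigma=\ve\ve^T+\gamma(I-\ve\ve^T),\qquad N_a=\ip{H}{(\Sigma^{\otimes a}\otimes I^{\otimes(m-a)})H}>0.
\]
Then $N_0=1$ and $N_m\ge(4\gamma)^m$, so $N_a\ge4\gamma N_{a-1}$ for some $a$. The contraction chooses $H$ and slot $a$ with probability at least $1/(Dm)$. Condition on this choice.

Let $Q$ be the law under which the vectors $\vg_1,\dots,\vg_{a-1}$ in the first $a-1$ slots have covariance $\Sigma/\gamma$, and the others are standard. Put $\sigma^2=\E_Q\|\vv\|^2=\gamma^{1-a}N_{a-1}$. Then $\E_Q[\vv^T\Sigma\vv]=\gamma^{1-a}N_a\ge4\gamma\sigma^2$. Since $\vv^T\Sigma\vv\le(\vv^T\ve)^2+\gamma\|\vv\|^2$,
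\[
\E_Q\big[(\vv^T\ve)^2-\gamma\|\vv\|^2\big]\ge2\gamma\sigma^2.
\]
Fact \ref{fact:hyper}, applied to each coordinate, and Minkowski's inequality give $\E_Q\|\vv\|^4\le9^m\sigma^4$. By Cauchy--Schwarz, the desired event has $Q$-probability at least $4\gamma^29^{-m}$.

It remains to return to the standard Gaussian law. The density of $Q$ with respect to it is at most $e^{W/2}$, where $W=\sum_{b<a}(\vg_b^T\ve)^2$. Under $Q$, the variable $\gamma W$ is chi-squared with fewer than $m$ degrees of freedom. So $Q[W>C_\gamma m]\le2\gamma^29^{-m}$ for a constant $C_\gamma$. The desired event therefore has standard probability at least $2\gamma^29^{-m}e^{-C_\gamma m/2}$.
\end{proof}

\section{Omitted Proofs for Refinement}

\begin{proof}[Proof of Lemma \ref{lem:complete}]
The ray along $\vv$ meets the $i$-th hyperplane at $\vx_0=t_i\vv/(\vw_i^T\vv)$. We have $\|\vx_0-t_i\vw_i\|\le6\eps_0t_i\le\eta\sqrt L/10$. By Assumptions \ref{ass:poly}(a),
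\begin{equation}\label{eq:clear}
t_j-\vw_j^T\vx_0\ge\sqrt{(2+\eta/2)L}\qquad(j\ne i).
\end{equation}
The vector $\vw_i/t_i$ is feasible. Let $\vn=\vw_i/t_i+\vb$ be any feasible vector whose objective value is at least as large, so that $\vb^T\vx_0\ge0$. Write $\vb=b_1\vw_i+b_2\ve$, where $\ve\perp\vw_i$ is a unit vector and $b_2\ge0$. Put $\nu=\vb^T\vx_0+b_2$. From $\vb^T\vx_0=b_1t_i+b_2\ve^T\vx_0$ and $|\ve^T\vx_0|\le t_i$, we get $|b_1|\le\nu$ and $\|\vb\|\le2\nu$.

Suppose $\nu>0$ and let $s=\nu/(1+\nu)$. Consider the points $\vx=\vx_0+\vg$ with $\vw_i^T\vg\in(-s,0)$ and $\ve^T\vg\in[1,2]$. They satisfy $\vw_i^T\vx<t_i$ and
\[
\vn^T\vx-1=\vb^T\vx_0+b_2\ve^T\vg+(b_1+1/t_i)\vw_i^T\vg>\nu-(1+\nu)s=0.
\]
For standard Gaussian $\vg$, the two conditions hold with probability $\Omega(s)$. Given these two coordinates, each $\vw_j^T\vg$ is Gaussian with mean at most $3$ and variance at most $1$. So \eqref{eq:clear} and a union bound give $\vx\in K$ with conditional probability $1-o(1)$. Likewise $\vx_0^T\vg\le6\|\vx_0\|$ with conditional probability at least $0.9$. On this last event, the ratio of the $\N(0,I)$ density to the $\N(\vx_0,I)$ density at $\vx$ is $\exp(-\vx_0^T\vg-\|\vx_0\|^2/2)\ge k^{-O(1)}$.

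Now \eqref{eq:valid} gives $\tau\ge sk^{-O(1)}$, and hence $\|\vb\|\le k^{O(1)}\tau$. So the program is bounded, and its solution gives $\|\vw-\vw_i\|+|t-t_i|\le k^{O(1)}\tau$.

Finally we check acceptance. Given $\vw_i^T\vx\in(t_i-\xi,t_i]$, Assumptions \ref{ass:poly}(a) give $\vx\in K$ with probability $1-o(1)$. So the tested probability is at least $3\xi\phi_0/4$ for the true pair. Replacing that pair by $(\vw,t)$ changes the slab by a set of Gaussian measure $O(\|\vw-\vw_i\|+|t-t_i|)$, which is at most $\xi\phi_0/4$. The estimate therefore exceeds $\xi\phi_0/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sound}]
The set $G=K\cap\{t-\xi<\vw^T\vx\le t\}$ has measure at least $\xi\phi_0/8$. Translation by $\xi\vw$ moves it into $\{\vn^T\vx>1\}$. It reduces the Gaussian density on $G$ by a factor at most $2$, because $\xi t=o(1)$. By \eqref{eq:valid}, the points of $G$ that remain in $K$ have measure at most $2\tau\le\xi\phi_0/16$.

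So for some $j$, a subset $G'\subseteq G$ of measure at least $\pi=\xi\phi_0/(16k)$ crosses the $j$-th hyperplane. This forces $\vw^T\vw_j>0$, and $\vw_j^T\vx\in(t_j-\xi,t_j]$ on $G'$. Let $\vartheta$ be the angle between $\vw$ and $\vw_j$. If $\vartheta\ne0$, the joint density of $(\vw^T\vx,\vw_j^T\vx)$ is at most $1/\sin\vartheta$, so $\pi\le\xi^2/\sin\vartheta$. In all cases,
\[
\|\vw-\vw_j\|\le2\sin\vartheta\le32k\xi/\phi_0.
\]
By Fact \ref{fact:tail}, the set $G'$ contains a point with $|(\vw-\vw_j)^T\vx|\le\|\vw-\vw_j\|\sqrt{2\log(4/\pi)}$. Evaluating both linear forms there gives
\[
|t-t_j|\le\xi+\|\vw-\vw_j\|\sqrt{2\log(4/\pi)}\le k^{O(1)}\sqrt\xi.\qedhere
\]
\end{proof}

\end{document}
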